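# THE PIECEWISE CONSTANT IMAGES REPRODUCED BY MEYER'S TOTAL VARIATION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Y. Meyer proposed replacing the $L^2$ fidelity term in total variation (TV) restoration by the $G$-norm, so that cartoons would pass through unchanged. We determine, for the continuous model on the plane, which images with finitely many grey levels do so. Such an image is reproduced for some value of the parameter if and only if each of its level sets is bounded by finitely many disjoint rectifiable Jordan curves on which certain lacunary maximal functions of the curvature are bounded in $L^1$. The same condition describes exactly the level sets that minimizers can have for arbitrary $L^2$ data. It holds when the curvature vector lies in the Hardy space $H^1$, it forces the curvature to be integrable, and it is equivalent to neither property. We also solve the corresponding problem for unsquared $L^p$ fidelity, $1<p\le2$. For $p=2$ this characterizes the images with finitely many grey levels that satisfy the TV source condition.

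**Key words.** image decomposition, total variation, Meyer's model, exact recovery, source condition, Hardy space.

**AMS subject classifications.** 68U10, 49Q20, 42B25, 90C25.

## 1. Introduction

A variational restoration method splits an observed image $f$ into a cartoon $u$ and a remainder containing noise and texture. A basic requirement is that it leave $f$ alone when $f$ is already a cartoon. The model of Rudin, Osher and Fatemi (ROF) [19],

$$\min_u\ TV(u)+\lambda\int_{\mathbb R^2}|f-u|^2, \tag{1.1}$$

fails this test for every $f\neq0$ and every $\lambda$. Meyer [17] proposed instead

$$\min_u\ TV(u)+\lambda\|f-u\|_G,\qquad \|v\|_G=\inf\{\|g\|_\infty: v=\operatorname{div} g\}. \tag{1.2}$$

Goldfarb and Yin [12] showed that a discretization of (1.2) can be solved as a second-order cone program. They did the same for $L^1$ fidelity and for the unsquared version of (1.1). Models of this kind are compared numerically in [22]. Here we ask which images (1.2) regards as cartoons.

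For $L^1$ fidelity the answer is governed by a bound on the curvature of the edges [1, 8]. For (1.2) and its relatives, dual descriptions of minimizers are known, as are reproduced examples such as discs [11, 14, 17]. For unsquared $L^2$ fidelity, reproduction is the source condition $\partial TV(f)\ne\emptyset$ of regularization theory [6]. For a set, this means having a variational curvature [5] in $L^2$. Smooth sets have one, sets with corners do not, and some spirals do [7, 13, 17]. Necessary regularity conditions are given in [3] and, for exponents above 2, in [20]. We know of no geometric condition that is necessary and sufficient for general sets in either Meyer's model or the $L^2$ model.

We give such conditions for all images with finitely many grey levels. For Meyer's model (Theorem 2.2), the condition restricts a maximal function of the curvature to families of arcs in which, whenever two arcs meet, the shorter is no longer than the height of the longer. For unsquared $L^2$ fidelity (Theorem 7.1), each level set must be bounded by finitely many disjoint chord-arc curves with unit tangent in $W^{1/3,3}$. Our results concern the continuous models on $\mathbb R^2$. For images with infinitely many grey levels, Theorem 2.2 gives only a necessary condition.

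In the next section we fix notation and state the main theorem. In section 3 we show that reproduction by Meyer's model is equivalent to reproduction by an $L^1$ model with a weight of bounded variation. Section 4 derives the geometric condition from such a weight, and section 5 constructs the weight from a linear program. One estimate is deferred to the Appendix. Section 6 contains examples, and section 7 treats $L^p$ fidelity.

## 2. Notation and Preliminaries

Let $BV=\{u\in L^2(\mathbb R^2):TV(u)<\infty\}$. On this space $\|u\|_2\le C\,TV(u)$. For $v\in L^2$ we have $\|v\|_G=\sup\{\int vw: w\in BV,\ TV(w)\le1\}$ [17]. Unless stated otherwise, $C$ is an absolute constant.

We call $u\in BV$ a *$\lambda$-cartoon* if it solves (1.2) with $f=u$, that is,

$$TV(u)\le TV(u')+\lambda\|u-u'\|_G\qquad\text{for all }u'\in BV. \tag{2.1}$$

We call it a *cartoon* if this holds for some $\lambda$, and write $\lambda^*(u)$ for the least such value. By the triangle inequality, every minimizer of (1.2), for any $f\in L^2$, is a $\lambda$-cartoon.

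The *level sets* of $u$ are $\{u>t\}$ for $t>0$ and $\{u<t\}$ for $t<0$. Sets are identified up to null sets, and null level sets are ignored. The perimeter of $E$ is $P(E)$. A *shape* is a bounded open set whose boundary $\Gamma$ consists of finitely many disjoint rectifiable Jordan curves, and which lies on exactly one side of each.

We parametrize each curve by arclength, $s\mapsto\gamma(s)$. An *arc* $I$ is an open parameter interval of length $|I|$ at most that of the curve, identified with its image. Its *height* and *average curvature* are

$$h(I)=\min_{a\text{ affine}}\ \sup_{s\in I}|\gamma(s)-a(s)|,\qquad \kappa(I)=\frac{h(I)}{|I|^2}.$$

The height increases with $I$, and $h(I)\le|I|/2$. The ratio $h(I)/|I|$ is a parametric version of the $\beta$-number of Jones [15].

**Definition 2.1.** *A finite family $\mathcal F$ of arcs is* lacunary *if $|I|\le h(I')$ whenever two distinct members $I,I'$ meet and $|I|\le|I'|$. For a shape $E$, put*

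$$\Lambda(E)=\sup_{\mathcal F\text{ lacunary}}\ \int_\Gamma\ \max_{I\in\mathcal F}\ \kappa(I)\chi_I(s)\,ds .$$

A shape has *windows of size $R$* if every point of $\Gamma$ is the origin of rotated coordinates in which, inside $(-R,R)\times(-2R,2R)$, the shape is the subgraph of a 1-Lipschitz function. A shape with $C^1$ curves has windows of all sufficiently small sizes.

**Theorem 2.2.** *For a set $E\subset\mathbb R^2$ of finite positive measure, the following are equivalent:*

*(a) $\chi_E$ is a cartoon;*

*(b) $E$ is a level set of a minimizer of (1.2) for some $f\in L^2$ and some $\lambda$;*

*(c) $E$ is a shape and $\Lambda(E)<\infty$.*

*A function $u\in BV$ with finitely many values is a cartoon if and only if all its level sets satisfy (c). If a shape $E$ has windows of size $R$ and $M=P(E)/R$, then*

$$\frac{\Lambda(E)}{CM}\le\lambda^*(\chi_E)\le CM\,(\Lambda(E)+M). \tag{2.2}$$

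Reproduction also decides what the model can extract from a textured image. Suppose $\lambda>\lambda^*(u_0)$ and $u$ solves (1.2) for $f=u_0+v$. Comparing $u$ with $u_0$ and using (2.1) gives

$$(\lambda-\lambda^*(u_0))\,\|u-u_0\|_G\le2\lambda\|v\|_G .$$

Conversely, the $\lambda$-cartoons form a closed set, so no other image is a limit of minimizers at a fixed $\lambda$.

We use four standard facts.

**(F1)** [16] The coarea formula holds, and $P$ and $TV$ are submodular. Intersecting a set of finite measure with a convex set does not increase its perimeter. With $F^{(1)}$ the set of density points of $F$,
$$P(F\cap S)+P(F\setminus S)=P(F)+2\mathcal H^1(\partial^*S\cap F^{(1)}).$$

**(F2)** [2] If $E$ has finite measure and perimeter, then $\partial^*E$ is, up to an $\mathcal H^1$-null set, a countable union of rectifiable Jordan curves whose lengths sum to $P(E)$.

**(F3)** [18] If $v\ge0$ and $\int_Bv\le Ar$ for every disc $B$ of radius $r$, then $\int|W|v\le CA\,TV(W)$ for all $W\in BV$.

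**(F4)** [16] Suppose $F$ minimizes $P(F)-\int_FW$ under compactly supported changes in an open set where $W$ is locally Lipschitz. Then in that set $F$ can be taken open, with $C^2$ boundary of curvature $W$. Positive curvature means that $F$ is locally strictly convex.

## 3. Weighted $L^1$ Formulation

### 3.1. Dual Formulation

We say that a weight $W\ge0$ *protects* $E$ if

$$P(E)\le P(F)+\int_{E\triangle F}W\qquad\text{for all }F\text{ of finite measure}. \tag{3.1}$$

If $W$ protects all level sets of $u$, the coarea formula gives

$$TV(u)\le TV(u')+\int W|u-u'|\qquad\text{for all }u'\in BV. \tag{3.2}$$

The next lemma is standard convex analysis.

**Lemma 3.1.** *If $w\in\partial TV(u)$, then $|w|$ protects every level set of $u$. If $u$ is a $\lambda$-cartoon, there is such a $w$ with $TV(w)\le\lambda$.*

*Proof.* By homogeneity, $\int wu=TV(u)$ and $|\int_Fw|\le P(F)$ for all $F$ of finite measure. The coarea formula then gives $P(E_t)=\operatorname{sign}(t)\int_{E_t}w$ for almost every level set $E_t$, which implies (3.1). Lower semicontinuity extends (3.1) to all $t\neq0$. The second claim follows from the sum rule, since the $G$-norm is continuous on $L^2$ and its subdifferential at $0$ is $\{TV\le1\}$. ∎

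### 3.2. From Weights to Multipliers

Inequality (3.2) yields a subgradient with $|w|\le W$, but this need not have bounded variation. We select one that does, by a weighted form of the construction of variational curvature in [5].

**Theorem 3.2.** *Let $u\in BV$ take $m$ values, and let $W\in BV$ protect its level sets. Then*

$$\lambda^*(u)\le4m\Big(2\,TV(W)+\int W^2\Big). \tag{3.3}$$

*If $u=\chi_E$ and $\mathcal H^1(\partial^*E\cap B)\le Ar$ for all discs $B$ of radius $r$, then also $\lambda^*(u)\le C(1+A)\,TV(W)$.*

*Proof.* By adding $\varepsilon e^{-|z|}$ and finally letting $\varepsilon\to0$, we may assume $W>0$. For $\tau>0$ let $u_\tau$ be the unique minimizer over $BV$ of

$$TV(u')+\frac1{2\tau}\int W(u'-u)^2,$$

and put $w_\tau=W(u-u_\tau)/\tau$. For all $u'\in BV$ with $\int Wu'^2<\infty$,

$$TV(u')\ge TV(u_\tau)+\int w_\tau(u'-u_\tau). \tag{3.4}$$

Let $\zeta=(u_\tau-u-\tau)_+$. Submodularity, applied to $u_\tau$ and $u+\tau$, gives
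$$TV(u_\tau-\zeta)+TV(u+\zeta)\le TV(u_\tau)+TV(u).$$
Bounding the first term below by (3.4) and the second by (3.2), we obtain $\int W\zeta^2\le0$. With the symmetric argument this shows $|u_\tau-u|\le\tau$. Hence $|w_\tau|\le W$, and by density (3.4) says that $w_\tau\in\partial TV(u_\tau)$.

Let $2\tau$ be smaller than the gaps between the values of $u$. Define $\eta(t)=(a-t)/\tau$ when $t$ is within $\tau$ of a value $a$ of $u$. Extend $\eta$ linearly between these intervals and by constants beyond them. Then $w_\tau=W\eta(u_\tau)$, $\eta(0)=0$ and $\int|\eta'|\le4m$. Writing $\eta(u_\tau)$ as an integral over the level sets $F$ of $u_\tau$, we get

$$TV(w_\tau)\le4m\,\sup_F TV(W\chi_F).$$

By Lemma 3.1, $P(F)\le P(F\setminus S)+\int_S|w_\tau|$. So (F1) gives $P(F\cap S)\le2P(S)+\int_S|w_\tau|$. Taking $S=\{W>t\}$ and integrating over $t>0$, we find

$$TV(w_\tau)\le4m\Big(2\,TV(W)+\int W|w_\tau|\Big). \tag{3.5}$$

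Since $\int w_\tau(u-u_\tau)\ge0$, inequality (3.4) implies
$$TV(u_\tau)\le TV(u')+TV(w_\tau)\,\|u-u'\|_G .$$
Letting $\tau\to0$ proves (3.3).

If $u=\chi_E$, truncation shows $0\le u_\tau\le1$. So $w_\tau\ge0$ on $E$ and $w_\tau\le0$ elsewhere, and
$$\int_B|w_\tau|\le P(B\cap E)+P(B\setminus E)\le(2\pi+2A)r.$$
Now apply (F3) to the last term of (3.5). ∎

Together with Lemma 3.1, this shows that a finitely valued image is a cartoon exactly when each level set is protected by some weight in $BV$. The weights for the different levels can simply be added.

## 4. Necessity of the Curvature Condition

**Lemma 4.1.** *Let $E$ have finite positive measure and finite perimeter, and be protected by $W\in L^q$, $2\le q<\infty$. Then $E$ is a shape. Its curves are chord-arc, meaning that the shorter arc between two points has length at most a constant times their distance. Moreover, every arc satisfies*

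$$\int_{\operatorname{conv}I}W\ge\frac{2h(I)^2}{|I|}. \tag{4.1}$$

*Proof.* Take the curves given by (F2). Suppose that non-overlapping pieces of them, of total length $a$, form one or two closed curves together with line segments of total length $b$. Let $D$ be the set where the total winding number is odd. It lies in the convex hull of the pieces. Up to $\mathcal H^1$-null sets, $\partial^*D$ is the set of points traversed an odd number of times, and $\partial^*(E\triangle D)=\partial^*E\,\triangle\,\partial^*D$. Hence $P(E\triangle D)\le P(E)-a+b$, and

$$a-b\le\int_DW. \tag{4.2}$$

Since $q\ge2$, the integral of $W$ over a disc of radius $r$ is $o(r)$ as $r\to0$, uniformly in the center. Applying (4.2) to a whole curve shows that the lengths are bounded below. So there are finitely many curves.

Suppose two curves meet. Follow each for length $r$ in both directions from a common point. Two of the four endpoints subtend an angle of at most $\pi/2$ at that point. The endpoints can therefore be paired by segments with $b\le(2+\sqrt2)r$, while $a=4r$. This contradicts (4.2) for small $r$. So the curves are disjoint. As $\chi_E$ is locally constant off the curves and jumps across each of them, $E$ is a shape.

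For an arc $I$ with chord length $b$, (4.2) reads $|I|-b\le\int_{\operatorname{conv}I}W$. Thus $b\ge|I|/2$ for short arcs, and the chord-arc property follows by compactness. If $e$ is the mean of $\gamma'$ on $I$, then
$$\int_I|\gamma'-e|^2=|I|-\frac{b^2}{|I|}\le2(|I|-b).$$
Linear interpolation gives $h(I)\le\frac12\int_I|\gamma'-e|$. Hence $2h(I)^2\le|I|(|I|-b)$, which proves (4.1). ∎

In particular, there is a finite $A$ such that

$$\mathcal H^1(\Gamma\cap B)\le Ar\qquad\text{for all discs }B\text{ of radius }r. \tag{4.3}$$

**Proposition 4.2.** *If $W\in BV$ protects a shape $E$ satisfying (4.3), then $\Lambda(E)\le CA\,TV(W)$.*

*Proof.* Let $\mathcal F$ be lacunary, and discard arcs of zero height. Partition the union of $\mathcal F$ into sets $S_I\subset I$ on which $I$ attains the maximum in Definition 2.1. Put

$$v=\sum_{I\in\mathcal F}\frac{|S_I|}{|I|\,h(I)}\,\chi_{\operatorname{conv}I}.$$

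By (4.1), $\int Wv\ge2\sum_I\kappa(I)|S_I|$. By (F3), it remains to show $\int_Bv\le CAr$ for $B=B(z,r)$.

The set $\operatorname{conv}I$ has diameter at most $|I|$ and lies in a strip of width $2h(I)$. Each of its points is within $2h(I)$ of $I$. Consider only arcs whose hull meets $B$. Those with $|I|\le r$ lie in $B(z,2r)$, and they contribute at most $2\sum|S_I|\le4Ar$.

For each remaining arc, let $k\ge0$ be least such that $h(I)\le r_k:=2^kr$. Then $|I|>r_k$, and $I$ has length at least $r_k$ inside $B(z,4r_k)$. By lacunarity, arcs with the same $k$ are disjoint, so there are at most $4A$ of them. Each contributes at most $\min\{4r,\pi r^2/h(I)\}\le8\cdot2^{-k}r$. Summing over $k$ gives $\int_Bv\le68Ar$. ∎

Lemma 3.1, Lemma 4.1 and Proposition 4.2 prove that (b) implies (c) in Theorem 2.2. That (a) implies (b) is immediate.

## 5. Sufficiency of the Curvature Condition

### 5.1. A Covering Linear Program

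Let $E$ be a shape with $\Lambda=\Lambda(E)<\infty$. The *dyadic arcs* $J$ are obtained by repeatedly bisecting each curve, starting with the whole curve.

**Lemma 5.1.** *There are numbers $c_J\ge0$ with $\sum_Jc_J|J|\le32\Lambda$ such that*

$$\sum_{J:\ |J|\ge h(I)}c_J\,|I\cap J|\ \ge\ \frac{h(I)}{|I|}\qquad\text{for every arc }I. \tag{5.1}$$

*Proof.* A constraint with $h(I)>0$ involves finitely many variables. The set of $c\ge0$ with $\sum c_J|J|\le32\Lambda$ is compact in the product topology. So it suffices to satisfy finitely many such constraints. The dual of minimizing $\sum c_J|J|$ subject to them is

$$\begin{array}{ll}\max&\sum_Iy_I\,\kappa(I)|I|\\[2pt] \text{s.t.}&\sum_{I:\ h(I)\le|J|}y_I\,|I\cap J|\le|J|\quad\text{for all dyadic }J,\\[2pt] &y\ge0.\end{array} \tag{5.2}$$

We bound its value by $32\Lambda$, using randomized rounding with deletion.

Let $y$ be feasible. The concentric triple $3I$ of an arc is covered by at most four dyadic arcs with $|I|\le|J|<2|I|$. Hence

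$$\sum_{I':\ h(I')\le|I|}y_{I'}\,|I'\cap3I|\le8|I|, \tag{5.3}$$

and in particular $y_I\le8$. Order the arcs by increasing length, breaking ties arbitrarily. Choose each $I$ independently with probability $y_I/16$. *Keep* a chosen arc $I$ unless some later chosen arc $I'$ meets it and has $h(I')<|I|$. The kept arcs form a lacunary family. A kept arc *owns* those of its points that lie in no earlier chosen arc. Each point has at most one owner.

Condition on $I$ being chosen. A later arc $I'$ that can delete $I$ has $|I'\cap3I|\ge|I|$. An earlier arc $I'$ has $h(I')\le|I|$ and takes away length at most $|I'\cap I|$. By (5.3), the expected length that $I$ fails to own is at most $8|I|/16$. Therefore
$$\Lambda\ \ge\ \sum_I\frac{y_I}{16}\,\kappa(I)\,\frac{|I|}2 . \qquad∎$$

Put $\Phi=\sum c_J\chi_J\in L^1(\Gamma)$. By (5.1),
$$|\gamma(s+r)+\gamma(s-r)-2\gamma(s)|\le4h\big((s-r,s+r)\big)\le8r\int_{s-r}^{s+r}\Phi .$$
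Dividing by $r^2$ and letting $r\to0$ shows that

$$\gamma''\in L^1,\qquad|\gamma''|\le16\Phi. \tag{5.4}$$

So the curves are $C^1$, and $E$ has windows of some size.

### 5.2. Construction of the Weight

We first describe how protection is verified. Let $W\ge0$ be locally integrable, let $D$ be a large open disc containing $\overline E$, and let $\Omega$ be either $E$ or its exterior. The problem

$$\min_{U\subset\Omega\cap D}\ P(\Omega\setminus U)+\int_UW \tag{5.5}$$

has a solution by compactness. If its value is $P(E)$ for both choices of $\Omega$, then $W$ protects $E$. Indeed, (3.1) then holds for $F\cap E$ and, after intersecting with $D$, for $F\cup E$. Submodularity gives it for $F$.

For a disc $B$ of radius $r$ we have $P(F\cap B)\ge(2/r)|F\cap B|$. By submodularity, $P(F\cup B)\le P(F)+(2/r)|B\setminus F|$. So every solution $U$ of (5.5) satisfies

$$B\subset\Omega,\quad W>2/r\ \text{ a.e. on }U\cap B\quad\Longrightarrow\quad|U\cap B|=0. \tag{5.6}$$

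Now let $E$ have windows of size $R$, and let $M=P(E)/R$. Choose a point $z_J$ on each dyadic arc, put $K=10^5$, and define

$$W(z)=\frac{100}R\min\Big\{1,\Big(4-\frac{\operatorname{dist}(z,\Gamma)}R\Big)_+\Big\}+K\sum_Jc_J\Big(2-\frac{|z-z_J|}{K|J|}\Big)_+ . \tag{5.7}$$

Then $W\in BV$ and $TV(W)\le C(M+\Lambda)$. Off $\Gamma$ the sum is locally finite, so $W$ is locally Lipschitz there. In every window, $W\ge100/R$. The following lemma is proved in the Appendix.

**Lemma 5.2.** *Let $g$ be the graph function of a window and let $[a,b]\subset(-R,R)$, $a<b$. There is no $\psi\in C[a,b]\cap C^2(a,b)$ with $\psi=g$ at $a$ and $b$ such that $\psi<g$ and $-\psi''(x)\ge W(x,\psi(x))$ on $(a,b)$.*

**Proposition 5.3.** *The weight (5.7) protects $E$.*

*Proof.* Take $D$ to contain all windows. Let $U$ solve (5.5), and let $F=\Omega\setminus U$ be open as in (F4). Fix a window, rotated so that $\Omega$ lies below the graph of $g$. By (5.6), $F$ contains the discs of radius $R/4$ centered at $(x,-3R/2)$ for $|x|\le R/2$. For these $x$ put

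$$\psi(x)=\min\{y\ge-3R/2:\ (x,y)\notin F\}\ \le\ g(x).$$

This function is lower semicontinuous.

Suppose $\psi(x)<g(x)$. Then $F$ is strictly convex near $(x,\psi(x))$ and contains the vertical segment below this point. So the tangent there is not vertical, and $F$ is locally the subgraph of a $C^2$ function. The rest of the segment is a compact subset of the open set $F$, so this function agrees with $\psi$ near $x$. Thus $\{\psi<g\}$ is open, and on it

$$-\psi''=W(x,\psi)\,(1+\psi'^2)^{3/2}\ \ge\ W(x,\psi)\ \ge\ 100/R.$$

Since $\psi$ takes values in $[-3R/2,R/2]$, each component of $\{\psi<g\}$ has length at most $2R/5$. A component meeting $(-R/10,R/10)$ therefore has both endpoints inside $(-R/2,R/2)$. At these endpoints $\psi=g$, and $\psi$ is continuous there because it is lower semicontinuous and bounded above by $g$. Lemma 5.2 excludes such a component.

Hence $U$ misses a neighborhood of $\Gamma$. It follows that $P(\Omega\setminus U)=P(E)+P(U)$, so the value of (5.5) is $P(E)$. ∎

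Proposition 5.3 and Theorem 3.2 show that (c) implies (a). Adding the weights of the level sets gives the statement about finitely valued images. For a shape with windows of size $R$, (4.3) holds with $A=2M$. The lower bound in (2.2) then follows from Lemma 3.1 and Proposition 4.2, and the upper bound from the last part of Theorem 3.2. This proves Theorem 2.2.

## 6. Examples

### 6.1. Comparison with the Hardy Space

Dropping lacunarity leads to $N(s)=\sup_{I\ni s}\kappa(I)$, a maximal function of the type studied in [10]. Clearly $\Lambda\le\int_\Gamma N$.

**Corollary 6.1.** *A shape is a cartoon if $\gamma''$ belongs to the periodic real Hardy space $H^1$ on each curve. In particular, this holds if $\gamma''\in L\log L$. A shape that is a cartoon has $\gamma''\in L^1$.*

*Proof.* The last claim is (5.4). For the first, note that $N$ is sublinear in $\gamma''$. By the atomic decomposition [9], it suffices to bound $\int N$ when $\gamma''$ is replaced by a mean zero function that is supported on an arc $J$ and bounded by $1/|J|$. This function has a primitive supported on $J$ and bounded by 1. Hence $h(I)\le\min\{|I|^2/|J|,|J|\}$, and $h(I)=0$ if $I$ misses $J$. So $N(s)\le\min\{1/|J|,\ |J|/\operatorname{dist}(s,J)^2\}$, and $\int N\le5$. ∎

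### 6.2. A Sharp Threshold

Neither implication can be reversed, even for convex sets. For $\alpha\in\mathbb R$, take a convex curve that is smooth away from $s=0$ and whose tangent angle near $s=0$ is $\operatorname{sign}(s)\vartheta(|s|)$, where

$$\vartheta(s)=\frac1{L(\log L)^\alpha},\qquad L=\log\frac1s .$$

Its curvature is integrable for every $\alpha$.

**Proposition 6.2.** *The enclosed set is a cartoon if and only if $\alpha>0$. For $\alpha\le1$, we have $\gamma''\notin H^1$.*

*Proof.* Only short arcs near $0$ matter, since $\kappa$ is bounded on the others. For small $s>0$, $\vartheta'$ decreases and $s\vartheta'$ increases. If $I=(a,b)$ with $a\ge0$, Taylor expansion at $b$ gives
$$h(I)\le\int_a^b(s-a)\vartheta'(s)\,ds\le|I|^2\vartheta'(b).$$
So arcs that miss $0$ satisfy $\kappa(I)\le|\gamma''|$ on $I$, and they contribute a bounded amount to $\Lambda$. An arc of length $\ell$ containing $0$ has height at most $\ell\vartheta(\ell)$. The arc centered at $0$ has height comparable to this.

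In a lacunary family, the lengths $\ell_1>\ell_2>\cdots$ of the arcs containing $0$ satisfy $\ell_{k+1}\le\ell_k\vartheta(\ell_k)$. Thus $\log(1/\ell_k)$ grows at least like $k\log k$. For $\alpha>0$, their total contribution is at most $\sum\vartheta(\ell_k)$. This is bounded by a multiple of $\sum_{k\ge2}k^{-1}(\log k)^{-1-\alpha}<\infty$.

For $\alpha\le0$, take centered arcs $I_k$ with $\ell_{k+1}=h(I_k)$. Now $\log(1/\ell_k)=O(k\log k)$. The set $I_k\setminus I_{k+1}$ contributes at least a multiple of $1/(k\log k)$, so $\Lambda=\infty$.

Finally, $N(s)$ is at least a multiple of $\vartheta(|s|)/|s|$, which is not integrable for $\alpha\le1$. By the proof of Corollary 6.1, $\gamma''\notin H^1$. ∎

### 6.3. Rounded Corners

Let $E_r$ be the unit square with its corners rounded to radius $r\le1/100$. It has windows of a fixed size. At distance $d$ from the nearest corner, $N\le C/(r+d)$. Arcs centered at a corner, with lengths decreasing by a suitable fixed ratio down to order $r$, form a lacunary family, and each contributes a constant. So by (2.2), $\lambda^*(\chi_{E_r})$ is comparable to $\log(1/r)$. By (4.1), the $L^1$ model needs a parameter of order at least $1/r$ to reproduce the same set.

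## 7. Other Restoration Models

We now consider the model

$$\min_u\ TV(u)+\lambda\|f-u\|_p,\qquad1<p\le2, \tag{7.1}$$

and put $q=p/(p-1)$. The case $p=2$ is the continuous form of problem (3.17) in [12].

**Theorem 7.1.** *Let $f\in BV$ take finitely many values. Then $f$ solves (7.1) for some $\lambda$ if and only if each of its level sets is a shape whose curves are chord-arc and satisfy*

$$\iint\frac{|\gamma'(s)-\gamma'(s')|^{q+1}}{|s-s'|^{q}}\,ds\,ds'<\infty . \tag{7.2}$$

Here $|s-s'|$ is distance along the curve. For $p=2$, condition (7.2) is the cubic analogue of the quadratic condition that describes Weil–Petersson curves [4]. The exponent $q+1$ comes from the thinness of $\operatorname{conv}I$. The same effect gives the optimal Hölder exponent in [20].

*Proof.* Lemma 3.1 holds with $L^p$ in place of $L^2$, and then gives a multiplier in $L^q$. Conversely, Hölder's inequality applies to (3.2). So $f$ is reproduced exactly when each level set $E$ is protected by some $W\in L^q$. By Lemma 4.1, we may assume that $E$ is a shape with chord-arc curves. In this proof, constants may depend on $\Gamma$ and $q$.

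Write $I_{s,r}=(s-r,s+r)$, and fix $r_0$ with $6r_0$ less than the length of every curve. Condition (7.2) says that $\gamma$ lies in the Besov space $B^{2q/(q+1)}_{q+1,q+1}$. By the characterization of Besov spaces through local polynomial approximation [21, section 3.5.1], this is equivalent to

$$\mathcal B:=\int_\Gamma\int_0^{3r_0}\kappa(I_{s,r})^{q+1}\,r\,dr\,ds<\infty .$$

*Necessity.* Fix a power $t$ of 2, and consider the arcs with $t<\kappa(I)\le2t$. Since $|\operatorname{conv}I|\le2h(I)|I|$, inequality (4.1) gives
$$\int_{\operatorname{conv}I\,\cap\,\{W>t/2\}}W\ \ge\ t^2|I|^3 .$$
Attach to each arc the disc of radius $|I|$ about its midpoint. By Vitali's lemma, there are arcs $I_j$ in the class with disjoint discs, such that every arc in the class has length at most $2|I_j|$ and midpoint within $3|I_j|$ of the midpoint of some $I_j$. By (4.3), the contribution of the class to $\mathcal B$ is at most
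$$Ct^{q+1}\sum_j|I_j|^3\le Ct^{q-1}\int_{\{W>t/2\}}W.$$
Summing over $t$ gives $\mathcal B\le C\int W^q$.

*Sufficiency.* For a small constant $c>0$, put
$$V(z)=\sup\{\kappa(I_{s,r}):\ r\le r_0,\ \operatorname{dist}(z,I_{s,r})\le h(I_{s,r})/c\},$$
with $\sup\emptyset=0$. The arcs $I_{s',r'}$ with $|s'-s|\le r$ and $2r\le r'\le3r$ contain $I_{s,r}$. Their parameters have measure at least $2/9$ for $ds'\,dr'/r'^2$. Also, the $h(I)/c$-neighborhood of $I$ has area at most $Cc^{-2}h(I)|I|$. Hence $\int V^q\le Cc^{-2}\mathcal B$.

We claim that every $z\notin\Gamma$ with $V(z)<\infty$ lies in an open disc that misses $\Gamma$ and has radius at least $\rho/(16L^2)$. Here $\rho=c/(1+V(z))$ and $L\ge1$ is the chord-arc constant.

Let $\gamma(s)$ be a nearest point to $z$, at distance $d$. We may assume $d<\rho/(16L^2)$. Put $r_1=\sqrt{d\rho}$. For $r_1\le r\le r_0$, either $h(I_{s,r})<cd$ or $\kappa(I_{s,r})\le V(z)$. In both cases $h(I_{s,r})\le4cr^2/\rho$. Let $a$ be a best affine approximation on $I_{s,r_1}$. Comparing best approximations on successively doubled arcs, and then using the chord-arc property, we obtain on $I_{s,r_0}$

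$$|\gamma(s')-a(s')|\le Cc\Big(d+\frac{|s'-s|^2}\rho\Big)\le C'c\Big(d+\frac{|\gamma(s')-z|^2}\rho\Big). \tag{7.3}$$

For small $c$ it follows that $|a'|\ge1/(2L)$. The projection of $z$ onto the line traced by $a$ is then $a(s')$ for some $s'$ with $|s'-s|\le4Ld\le r_1$. By (7.3), $z$ is at distance at least $d/2$ from this line.

Consider the closed disc of radius $\rho$ whose nearest point to the line is $z$. Each of its points $z'$ is at distance at least $d/2+|z'-z|^2/(2\rho)$ from the line. For small $c$, (7.3) shows that the disc misses $I_{s,r_0}$. It lies within $3c$ of $\gamma(s)$, so it also misses the rest of $\Gamma$. Enlarging it slightly proves the claim.

For $k\ge0$, let $O_k$ be the union of the open discs of radius $2^{-k}$ that miss $\Gamma$, and let $O_{-1}=\emptyset$. Put $W=3\cdot2^k$ on $D\cap O_k\setminus O_{k-1}$, and $W=0$ outside $D$. By the claim, $W$ is bounded almost everywhere by a multiple of $(1+V)\chi_D$, so $W\in L^q$. By (5.6) and induction on $k$, a solution $U$ of (5.5) misses every $O_k$ up to a null set. Hence $U$ is null, and $W$ protects $E$. ∎

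The bounds on $h(I)$ in Proposition 6.2 show that every curve of section 6.2 has $\mathcal B<\infty$ for $q=2$. Since $\|v\|_G\le C\|v\|_2$, we conclude that the unsquared ROF model reproduces strictly more shapes than Meyer's model does.

## Appendix

We prove Lemma 5.2. Suppose that $\psi$ exists. Put $\varphi=g-\psi$, $d\mu=-\psi''dx$ and $\delta=\delta(x)=\min\{x-a,b-x\}$. Let $X_x=(x-\delta/2,x+\delta/2)$, and let $I_x$ be the arc of $\Gamma$ above $X_x$. Write
$$\Delta g(x)=2g(x)-g(x-\delta/2)-g(x+\delta/2),$$
and similarly for $\varphi$ and $\psi$. Define

$$S=\sup_{(a,b)}\frac{\varphi}{\sqrt\delta},\qquad T=\sup_{(a,b)}\frac{|\Delta g|}{\sqrt\delta}.$$

Since $g$ is 1-Lipschitz and $\psi$ is concave, we have $\varphi\le2\delta$ and $|\Delta g|\le\delta$. So $T$ is finite, and $S>0$ is attained at an interior point. At that point,
$$\Delta g\ \ge\ \Delta\varphi\ \ge\ \Big(2-\sqrt{1/2}-\sqrt{3/2}\Big)S\sqrt\delta .$$
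Therefore

$$T\ge0.06\,S. \tag{A.1}$$

We next bound $\mu$ from above. For every $x$,
$$\frac\delta4\,\mu\big((x-\delta/4,x+\delta/4)\big)\le\Delta\psi(x)\le(T+3S)\sqrt\delta .$$
Apply this at the four points $x\pm\delta/8$ and $x\pm3\delta/8$, whose distances to the endpoints are at least $\delta/2$. This gives

$$\mu(X_x)\le\frac{23\,(T+3S)}{\sqrt\delta}. \tag{A.2}$$

Now suppose $h(I_x)\ge S\sqrt\delta/200$. Let $|J|\ge h(I_x)$, and let $x'\in X_x$ be such that $(x',g(x'))\in J$. Then
$$|(x',\psi(x'))-z_J|\le|J|+S\sqrt{3\delta/2}\le K|J|.$$
So the term $J$ in (5.7) contributes at least $Kc_J$ to $W(x',\psi(x'))$. Arclength on the graph is at most $\sqrt2\,dx$, and (5.1) gives

$$\mu(X_x)\ \ge\ \frac K{\sqrt2}\,\frac{h(I_x)}{|I_x|}\ \ge\ \frac{K\,h(I_x)}{2\delta}.$$

Combining this with (A.2), we conclude that for every $x$,

$$\frac{h(I_x)}{\sqrt\delta}\le\max\Big\{\frac S{200},\ \frac{46\,(T+3S)}K\Big\}. \tag{A.3}$$

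The points of the graph above $x$ and $x\pm\delta/2$ span a triangle of area $\delta|\Delta g|/4$. This triangle has diameter at most $\sqrt2\,\delta$ and lies in a strip of width $2h(I_x)$. So its area is at most $\sqrt2\,\delta\,h(I_x)$, and $|\Delta g|\le6h(I_x)$. With $K=10^5$, (A.3) now yields $T\le0.03\,S$, contradicting (A.1). ∎
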